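# The Exact Minimax Error of Rate-Limited Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A worker evaluates one gradient of a smooth and strongly convex function on $\mathbb R^n$ per iteration. It may send $nR$ bits per iteration to a server, which must locate the minimizer. Lin, Kostina and Hassibi found the best exponent of the error, for large $n$, among algorithms modeled on gradient descent.

We find the error itself, among all algorithms. For every number of iterations $T$, rate $R$ and condition number $\kappa$, the minimax mean squared error converges as $n\to\infty$ to a number given by an explicit scalar recursion. The optimal algorithm uses a stochastic quantizer. A deterministic algorithm comes within a factor 3 of its root mean squared error in the worst case, uniformly in $T$, $R$ and $\kappa$. The optimal exponent is $\max\{1-1/\sqrt\kappa,\,2^{-R}\}$, and a factor $\sqrt T$ appears when the two terms are equal.

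We also show that differential quantization attains this exponent in every dimension, with scalar quantizers. Thus neither momentum nor poor covering efficiency has to cost any rate.

**Index Terms:** quantized gradient methods, error feedback, minimax error, oracle complexity, entropy power, linear convergence.

## I. Introduction

### A. Motivation and related work

When gradients are computed on one machine and used on another, accuracy is limited both by the number of gradients and by the number of bits that describe them. Error feedback [2], [3] is the usual way to reduce the damage done by coarse descriptions. Tight analyses are available for particular error feedback schemes with contractive compressors [4], and order-optimal bounds are known for stochastic optimization [5].

Lin, Kostina and Hassibi [1] posed the tradeoff as a fundamental limit for smooth and strongly convex objectives. Their differentially quantized gradient descent (DQ-GD) has contraction factor at most $\max\{\sigma_{\rm GD},\rho_n2^{-R}\}$. Here $\sigma_{\rm GD}=\frac{\kappa-1}{\kappa+1}$, and $\rho_n\ge1$ is the covering efficiency of the quantizer, so that its error on the unit ball is at most $\rho_n2^{-R}$. Together with a converse and Rogers' coverings [6], this gives their main result: the optimal contraction factor within a class of quantized gradient descent algorithms tends to
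$$\max\{\sigma_{\rm GD},\,2^{-R}\}\tag{1}$$
as $n\to\infty$. Scalar quantizers have $\rho_n=\sqrt n$. Saha, Pilanci and Goldsmith [7] obtained bounded covering efficiency in polynomial time.

Two single-worker questions are left open in [1]. The first is what is optimal after finitely many iterations. The second concerns momentum: the accelerated algorithms of [1] multiply $2^{-R}$ by a further factor larger than one, and the authors ask whether $2^{-R}$ itself is achievable. Their heavy ball bound also needs global convergence of Polyak's tuning, which holds for quadratics but fails in general [8], [9].

Without a rate constraint, the finite-horizon problem is solved. The triple momentum method (TM) [10] has contraction factor $1-1/\sqrt\kappa$. The information-theoretic exact method (ITEM) of Taylor and Drori [11] meets the lower bound of Drori and Taylor [12] for deterministic methods at every $T$, in high dimension. Drori [13] has since obtained exact results for function values.

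Our proofs build on the update and the potential function of ITEM and on the hard functions of [12]. From control under communication constraints we take coordinatewise zooming quantizers [14] and the entropy power recursion [15], [16]. Random rotation of a hard function is a standard device against randomized algorithms [17], [18].

### B. Contributions

Fix $0<\mu<L$, $D>0$ and a starting point $\hat x_0$, and let $\kappa=L/\mu$. Let $\mathcal F_n$ be the class of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^n$ whose minimizer $x^*$ satisfies $\|x^*-\hat x_0\|\le D$.

**Definition I.1** (Rate-$R$ algorithm). At iteration $t=0,1,\dots$, the worker uses its earlier answers to pick a point $z_t$ and receives the answer $(f(z_t),\nabla f(z_t))$. It then sends a message $M_t$ from an alphabet of size at most $2^{nR}$, which may depend on all answers so far. The server's estimate $\hat x_T$ is a function of $M_0,\dots,M_{T-1}$. These maps are measurable and otherwise arbitrary. In a *randomized* algorithm they may also depend on a shared random seed that is independent of $f$.

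No downlink is needed, since the worker can compute $\hat x_t$. We study
$$E_{\rm r}(n,R,T)=\inf_{\rm A}\ \sup_{f\in\mathcal F_n}\ \frac{\mathbb E\|\hat x_T-x^*\|^2}{D^2},\tag{2}$$
where A ranges over randomized rate-$R$ algorithms. The same infimum over deterministic algorithms is $E_{\rm d}(n,R,T)$. The contraction factor of a deterministic algorithm is $\sigma_{\rm A}(n,R)=\sup_f\limsup_T\|\hat x_T-x^*\|^{1/T}$.

By scaling and translation we assume from now on that $L=D=1$ and $\hat x_0=0$, so $\mu=1/\kappa$. For $R>0$ and $\lambda,S\ge0$, put
$$a=2^{-2R},\qquad \sigma_{\rm TM}=1-\sqrt\mu,\tag{3}$$
$$\Lambda(\lambda,S)=\left(\frac{\sqrt S+\sqrt{S+(1-\mu)\lambda}}{1-\mu}\right)^2 .\tag{4}$$
Call a number $V$ *feasible* if the recursion
$$\lambda_0=0,\qquad S_t=V+\mu\lambda_t-a^{T-t},\qquad \lambda_{t+1}=\Lambda(\lambda_t,S_t)\tag{5}$$
produces $S_t\ge0$ for $t=0,\dots,T$.

The value $V=1$ is feasible. Since $\Lambda$ is continuous and nondecreasing in each argument, there is a least feasible value $V_T\ge a^T$. All $S_t$ are positive when $V>V_T$, and some $S_t$ vanishes when $V=V_T$.

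Our main result is that, for all $\kappa>1$, $R>0$ and $T\ge1$,
$$\boxed{\ \lim_{n\to\infty}E_{\rm r}(n,R,T)=V_T.\ }\tag{6}$$
For example, $V_1=a+(1-a)\sigma_{\rm GD}^2$. Setting $a=0$ in (5), with $0^0=1$, gives the exact oracle bound of [11], [12]. Letting $\kappa\to1$ gives Shannon's distortion $2^{-2RT}$.

For deterministic algorithms and worst-case error, as in [1], we prove
$$V_T\le\liminf_{n\to\infty}E_{\rm d}(n,R,T)\le\limsup_{n\to\infty}E_{\rm d}(n,R,T)\le9V_T.\tag{7}$$
We also prove the closed-form estimate
$$G_T\le V_T\le4G_T,\qquad G_T=a^T+(1-a)\sum_{t=1}^Ta^{T-t}\sigma_{\rm TM}^{2t}.\tag{8}$$
Hence, for fixed $\kappa$ and $R$, the optimal high-dimensional distance to the minimizer has the following order in $T$, with or without randomization:
$$\begin{cases}2^{-RT}&\text{if }2^{-R}>\sigma_{\rm TM},\\ \sqrt T\,\sigma_{\rm TM}^T&\text{if }2^{-R}=\sigma_{\rm TM},\\ \sigma_{\rm TM}^T&\text{if }2^{-R}<\sigma_{\rm TM}.\end{cases}\tag{9}$$

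The algorithms behind (6) and (7) know $T$ and use unstructured codebooks. Our last algorithm, DQ-TM, does not know $T$ and uses $O(n)$ arithmetic operations per iteration besides the gradient evaluation. Whenever $nR$ is a positive integer, it satisfies
$$\sigma_{\text{DQ-TM}}(n,R)\le\max\{\sigma_{\rm TM},\,2^{-R}\}.\tag{10}$$
Since $\sigma_{\rm TM}<\sigma_{\rm GD}$, this improves on (1), and it requires no limit in $n$.

Section II describes the algorithms, Section III their guarantees, and Section IV the converses. Full proofs are in the appendices.

## II. Rate-Limited Algorithms

### A. Vector quantizers

The first two algorithms use the following quantizers. Throughout, $o(1)$ refers to $n\to\infty$ with all other parameters fixed.

**Lemma II.1** (Quantizers). *For all large $n$ there are a deterministic map $\mathsf q$ and a random map $\tilde{\mathsf q}$ on $\{u\in\mathbb R^n:\|u\|<n\}$ with the following properties. Each takes values in a fixed set of at most $2^{nR}$ points, and neither increases the norm. For every fixed $B$, uniformly over $\|u\|\le B$,*
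$$\|\mathsf q(u)-u\|^2\le a\|u\|^2+o(1),\tag{11}$$
$$\|\mathbb E\,\tilde{\mathsf q}(u)-(1-a)u\|=o(1),\qquad\|\tilde{\mathsf q}(u)\|^2\le(1-a)\|u\|^2+o(1).\tag{12}$$

The proof is in Appendix A. Since the codebook of $\tilde{\mathsf q}$ is fixed, only the worker needs randomness.

### B. Rate-matched ITEM

For $k>0$, the map $\mathsf{Step}_k(v,y)=(z,v',y')$ makes one query:
$$z=v+\frac{2k}{1-\mu}(y-v),\qquad v'=z-\nabla f(z),\qquad y'=\frac{ky+\mu z-\nabla f(z)}{k+\mu}.\tag{13}$$
This is the form of the ITEM update [11]. We choose its coefficient according to the rate and the horizon. Fix $V>V_T$, take $\lambda_t,S_t$ from (5), and let $k_t=\sqrt{S_t/\lambda_{t+1}}$.

> **Algorithm 1: Rate-matched ITEM.** Initialize $v_0=y_0=\hat x_0$. For $t=0,\dots,T-1$:
>
> *Worker:*
> 1. $(z_t,v_{t+1},y_{t+1})=\mathsf{Step}_{k_t}(v_t,y_t)$
> 2. $q_t=\tilde{\mathsf q}(y_{t+1}-\hat x_t)$, with fresh randomness
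>
> *Server:* $\hat x_{t+1}=\hat x_t+q_t$

### C. Deterministic rate-matched ITEM

With a deterministic quantizer, a worst-case function can align later gradients with earlier quantization errors. We counter this by letting those errors move the later queries. This departs from differential quantization, which keeps the queries on the unquantized trajectory.

Starting from $\bar\lambda_0=0$ and $W_0=a^T$, define
$$P_t=3V_T+\mu\bar\lambda_t,\qquad\bar S_t=P_t-W_t,\qquad\bar\lambda_{t+1}=\Lambda(\bar\lambda_t,\bar S_t),\qquad\frac1{W_{t+1}}=\frac a{W_t}+\frac{1-a}{P_{t+1}}.\tag{14}$$
Appendix B-C shows that $\bar S_t>0$ for $t\le T$. Let $\bar k_t=\sqrt{\bar S_t/\bar\lambda_{t+1}}$.

> **Algorithm 2: Deterministic rate-matched ITEM.** Initialize $v_0=y_0=\hat x_0$. For $t=0,\dots,T-1$:
>
> *Worker:*
> 1. $(z_t,v_{t+1},y')=\mathsf{Step}_{\bar k_t}(v_t,y_t)$
> 2. $u_t=(1-W_t/P_{t+1})(y'-\hat x_t)$
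> 3. $q_t=\mathsf q(u_t)$ and $e_t=q_t-u_t$
> 4. $y_{t+1}=\hat x_t+u_t-(W_{t+1}/\bar S_{t+1})\,e_t$
>
> *Server:* $\hat x_{t+1}=\hat x_t+q_t$

### D. Differential quantization with momentum

Consider unquantized methods of the form
$$m_t=\gamma m_{t-1}+\nabla f(x_t),\qquad x_{t+1}=x_t-\eta\nabla f(x_t)-\zeta m_t,\tag{15}$$
with $x_0=\hat x_0$, $m_{-1}=0$ and $0\le\gamma<1$. Gradient descent has $\zeta=\gamma=0$, and the heavy ball method has $\eta=0$. The triple momentum method has
$$\eta=1,\qquad\zeta=2\beta,\qquad\gamma=\beta\sigma_{\rm TM},\qquad\text{where }\beta=\frac{1-\sqrt\mu}{1+\sqrt\mu}.\tag{16}$$

> **Algorithm 3: Differentially quantized momentum method.** Initialize $e_{-1}=b_{-1}=\hat m_{-1}=0$. For $t=0,1,\dots$:
>
> *Worker:*
> 1. $z_t=\hat x_t+\eta e_{t-1}+\zeta b_{t-1}$
> 2. $u_t=\nabla f(z_t)-e_{t-1}$
> 3. $q_t=\mathsf q_t(u_t)$, $\ e_t=q_t-u_t$, $\ b_t=\gamma b_{t-1}+e_t$
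>
> *Server:* $\hat m_t=\gamma\hat m_{t-1}+q_t$ and $\hat x_{t+1}=\hat x_t-\eta q_t-\zeta\hat m_t$

For $\zeta=\gamma=0$ this is DQ-GD. With the parameters (16) we call it DQ-TM. The momentum algorithms of [1] feed two past errors into the quantizer, which enlarges its input. Algorithm 3 feeds back only one and lets the error stored in the momentum decay on its own.

The quantizer $\mathsf q_t$ is scalar. Suppose that $nR$ is an integer. Deal the transmitted bits to the $n$ coordinates in cyclic order, continuing the cycle from one iteration to the next, and let $R_{t,i}$ be the number dealt to coordinate $i$ at iteration $t$. Split $[-r_{t,i},r_{t,i}]$ into $2^{R_{t,i}}$ equal cells and round coordinate $i$ to the midpoint of its cell. Given bounds $\|x_t-x^*\|\le C_t$ for (15), the ranges are
$$r_{0,i}=C_0,\qquad r_{t+1,i}=C_{t+1}+2^{-R_{t,i}}r_{t,i}.\tag{17}$$
For integer $R$ this is the ordinary uniform quantizer.

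## III. Convergence Guarantees

### A. Rate-matched ITEM

**Theorem III.1** (Error of Algorithm 1). *For every $V>V_T$, Algorithm 1 satisfies*
$$\sup_{f\in\mathcal F_n}\mathbb E\|\hat x_T-x^*\|^2\le V+o(1).$$
*Consequently $\limsup_nE_{\rm r}(n,R,T)\le V_T$.*

*Proof sketch.* By (12), one transmission gives
$$\mathbb E\|\hat x_{t+1}-x^*\|^2\le a\,\mathbb E\|\hat x_t-x^*\|^2+(1-a)\|y_{t+1}-x^*\|^2+o(1).\tag{18}$$
We use a potential with weight $S_t$ on the worker's squared error and weight $a^{T-t}$ on the server's. A query raises the worker's weight by $\mu(\lambda_{t+1}-\lambda_t)$. By (18), a transmission transfers enough of that weight to multiply the server's weight by $1/a$. Feasibility says that the worker's weight never becomes negative. The details are in Appendix B-B.

### B. Deterministic rate-matched ITEM

**Theorem III.2** (Error of Algorithm 2). *Algorithm 2 satisfies*
$$\sup_{f\in\mathcal F_n}\|\hat x_T-x^*\|^2\le9V_T+o(1).$$

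*Proof sketch.* The two squared errors in the potential combine into the squared error of a weighted mean, plus a term that does not involve $x^*$. The worker quantizes that mean and then moves its own point so that the mean stays fixed. No inner product between $e_t$ and $x^*$ remains. The details are in Appendix B-C.

### C. Differential quantization with momentum

**Theorem III.3** (Convergence of Algorithm 3). *Suppose that (15) satisfies $\|x_t-x^*\|\le C_t$ on a class $\mathcal F\subseteq\mathcal F_n$, with $\limsup_tC_t^{1/t}\le\sigma_0$. If $nR$ is a positive integer, the contraction factor of Algorithm 3 over $\mathcal F$ is at most*
$$\max\{\sigma_0,\ \gamma,\ 2^{-R}\}.$$
*In particular, (10) holds. If the $\mathsf q_t$ are instead suitably scaled copies of one quantizer with covering efficiency $\rho_n$, the same bounds hold with $\rho_n2^{-R}$ in place of $2^{-R}$.*

*Proof sketch.* The queries follow the unquantized trajectory. We track the range of each coordinate separately, so the factor $\sqrt n$ between the maximum norm and the Euclidean norm is paid once and does not compound. The details are in Appendix B-D.

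For gradient descent, Theorem III.3 shows that DQ-GD attains (1) in every dimension once its ranges are set by (17). For the heavy ball method on quadratics, $\sigma_0=\sigma_{\rm HB}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $\gamma=\sigma_{\rm HB}^2$ [21], so the theorem gives $\max\{\sigma_{\rm HB},2^{-R}\}$.

Algorithm 3 meets the span conditions that define quantized gradient methods in [1, Def. IV.2]. That definition also requires scaled copies of a single quantizer. This holds for the scalar quantizer at integer $R$, and for Rogers' quantizers, which have $\rho_n\to1$, at any $R$. The question in [1] on achieving $2^{-R}$ therefore has a positive answer for all $R\le\log_2(1/\sigma_{\rm TM})$. By (9), no dimension-free guarantee has exponent $2^{-R}$ at a larger rate.

## IV. Converses

### A. All algorithms at a finite horizon

**Theorem IV.1** (Converse). *For all $\kappa>1$, $R>0$ and $T\ge1$,*
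$$\liminf_{n\to\infty}E_{\rm r}(n,R,T)\ge V_T .$$

*Proof sketch.* We take $x^*=\sum_j\delta_jw_j$ with random orthonormal directions $w_j$, and build a function that hides $w_j$ until iteration $j$. Only $T-j$ messages can then describe $w_j$. The entropy power inequality turns this into the lower bound $\sum_ja^{T-j}\delta_j^2$. Finally, we construct admissible lengths $\delta_j$ from (5) for which this sum equals $V_T$. The details are in Appendices C-A and C-B.

Theorems III.1 and IV.1 give (6). Theorems III.2 and IV.1 give (7), since $E_{\rm d}\ge E_{\rm r}$.

**Theorem IV.2** (Size of $V_T$). *For all $\kappa>1$, $R>0$ and $T\ge1$, we have $G_T\le V_T\le4G_T$.*

The proof is in Appendix C-C.

*Remark IV.1.* The number $V_T$ is also the exact limit for deterministic algorithms when the error is averaged over a least favorable distribution on $\mathcal F_n$. Indeed, the converse uses distributions that do not depend on the algorithm. In the other direction, for any distribution some fixed seed in Algorithm 1 does at least as well as a random one.

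### B. Fixed dimension

The volume argument of [1] gives $\sigma_{\rm A}(n,R)\ge2^{-R}$ for every deterministic algorithm. To recall it, let $\theta<2^{-R}$. The points within $\theta^T$ of a possible value of $\hat x_T$ fill at most a fraction $(2^R\theta)^{nT}$ of the unit ball. By the Borel–Cantelli lemma, some $x$ in the ball lies in only finitely many of these sets. Take $f=\frac12\|\cdot-x\|^2$.

Thus, for $R\le\log_2(1/\sigma_{\rm TM})$ and integer $nR$, DQ-TM has the optimal contraction factor among all deterministic algorithms in that dimension.

## V. Conclusion

Recursion (5) gives the high-dimensional minimax mean squared error of single-worker rate-limited optimization at every horizon and every rate. It also determines the deterministic worst-case error within an absolute constant. The resulting exponent is attained in every dimension by differential quantization with scalar quantizers.

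We have not found the exact constant in (7). Above the rate $\log_2(1/\sigma_{\rm TM})$, our converse lets $n$ grow before $T$, so it does not exclude faster convergence in a fixed dimension. It also remains to attain $V_T$ with efficient quantizers.

## Appendix A. Proof of Lemma II.1

Rogers' theorem [6, Th. 3] implies that, for fixed $\theta\in(0,1)$, the unit ball of $\mathbb R^n$ can be covered by $\theta^{-n}2^{o(n)}$ balls of radius $\theta$. Hence at most $2^{nR}/n^5$ balls of some radius $\theta_n\to2^{-R}$ suffice.

If $\|w\|=1$ and $\|w-c\|\le\theta_n<1$, then $\langle w,c/\|c\|\rangle\ge\sqrt{1-\theta_n^2}$. So there is a measurable map $s$ from the unit sphere to a set of at most $2^{nR}/n^5$ unit vectors with
$$\langle s(w),w\rangle\ge\sqrt{1-a}-o(1).$$
The rounded norm $r(u)=\lfloor n\|u\|\rfloor/n$ takes $n^2$ values. Set
$$\mathsf q(u)=\sqrt{1-a}\;r(u)\,s(u/\|u\|),\qquad\mathsf q(0)=0.$$
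Expanding the square gives (11).

For (12) we symmetrize by a rotation, as in [19], and then reduce the number of rotations by Newman's sampling argument [20]. Let $O$ be a Haar-distributed orthogonal matrix. The vector $\mathbb E[O^\top s(Ow)]$ is fixed by every orthogonal map that fixes $w$. It therefore equals $\alpha_nw$, where
$$\alpha_n=\mathbb E\langle s(Ow),Ow\rangle\ge\sqrt{1-a}-o(1)$$
does not depend on $w$.

Take a $(1/n)$-net of the sphere with at most $(3n)^n$ points, and independent copies $O_1,\dots,O_{n^3}$ of $O$. For a fixed $w$, the distance from $n^{-3}\sum_jO_j^\top s(O_jw)$ to $\alpha_nw$ has mean at most $n^{-3/2}$. By the bounded differences inequality, it exceeds $n^{-3/2}+n^{-1/2}$ with probability at most $e^{-n^2/2}$. A union bound lets us fix the $O_j$ so that this distance is $o(1)$ on the whole net.

Let $w$ be a net point nearest to $u/\|u\|$, let $J$ be uniform on $\{1,\dots,n^3\}$, and set
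$$\tilde{\mathsf q}(u)=\frac{1-a}{\alpha_n}\,r(u)\,O_J^\top s(O_Jw),\qquad\tilde{\mathsf q}(0)=0.$$
This map has at most $n^2\cdot n^3\cdot2^{nR}/n^5$ values. Since $(1-a)/\alpha_n\le\sqrt{1-a}+o(1)$, it satisfies (12) and does not increase the norm for large $n$. ∎

## Appendix B. Convergence Analyses

In the remaining appendices we write $\sigma=\sigma_{\rm TM}$.

### A. One query

Let $\lambda\ge0$, $S>0$, $\lambda'=\Lambda(\lambda,S)$ and $k=\sqrt{S/\lambda'}$. By (4), $\sqrt{\lambda'}$ is the positive root of $(1-\mu)\ell^2-2\sqrt S\,\ell-\lambda=0$. Hence
$$\lambda=(1-\mu-2k)\lambda',\qquad S=k^2\lambda',\qquad S+\mu(\lambda'-\lambda)=(k+\mu)^2\lambda',\tag{19}$$
and $0<k\le(1-\mu)/2$.

For $f\in\mathcal F_n$, define
$$\tilde f(z)=f(z)-f(x^*)-\tfrac\mu2\|z-x^*\|^2,\qquad H(z)=(1-\mu)\tilde f(z)-\tfrac12\|\nabla\tilde f(z)\|^2 .$$
Write $z^+=z-\nabla f(z)$. The next lemma is the potential inequality of [11, Lemma 1], which corresponds to $S>\mu\lambda$. We need it for all $S>0$, so we give a proof.

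**Lemma B.1** (One query). *We have $H\ge0$. Let $\lambda,S,\lambda',k$ be as above, and let $(z,v',y')=\mathsf{Step}_k(v,y)$. If $\lambda>0$, assume that $v=\bar z^{\,+}$ for some point $\bar z$. Then*
$$\lambda'H(z)+\big(S+\mu(\lambda'-\lambda)\big)\|y'-x^*\|^2\le\lambda H(\bar z)+S\|y-x^*\|^2,\tag{20}$$
*where the term $\lambda H(\bar z)$ is absent if $\lambda=0$.*

*Proof.* The step commutes with translations, so assume $x^*=0$. The function $\tilde f$ is convex and $(1-\mu)$-smooth. By [22, Th. 2.1.5], for all $x$ and $z$,
$$\tilde f(x)\ge\tilde f(z)+\langle\nabla\tilde f(z),x-z\rangle+\frac{\|\nabla\tilde f(x)-\nabla\tilde f(z)\|^2}{2(1-\mu)}.$$
Multiply by $1-\mu$ and use $x^+=(1-\mu)x-\nabla\tilde f(x)$ to obtain
$$H(x)\ge H(z)+\langle\nabla\tilde f(z),\,x^+-z^+\rangle.\tag{21}$$
Taking $z=0$ shows that $H\ge0$.

Now let $z$ be the query point, let $p=\nabla\tilde f(z)$, and let $b=1-\mu-2k\in[0,1)$. Apply (21) at $x=\bar z$ with weight $b$ and at $x=0$ with weight $1-b$. This gives
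$$H(z)\le bH(\bar z)+\langle p,v'-bv\rangle.$$
By (13), $(1-\mu)z=bv+2ky$, so $v'-bv=2ky-p$. Also $(k+\mu)y'=ky-p$. Therefore
$$\langle p,v'-bv\rangle=k^2\|y\|^2-(k+\mu)^2\|y'\|^2.$$
Multiplying by $\lambda'$ and using (19) proves (20). ∎

The unquantized ITEM uses the sequence $A_0=0$, $A_{t+1}=\Lambda(A_t,1+\mu A_t)$.

**Lemma B.2** (Growth of $A_t$). *For all $t\ge0$, $\ 1+\mu A_t\ge\frac14\sigma^{-2t}$.*

*Proof.* Let $\pi_t=\sqrt{1+\mu A_t}$ and $s_t=\sqrt{\mu A_t}$. By (19), $\pi_{t+1}=\pi_t+\sqrt\mu\,s_{t+1}$. By (4), $s_{t+1}\ge(\sqrt\mu\,\pi_t+s_t)/(1-\mu)$. Thus
$$\pi_{t+1}+s_{t+1}\ge\pi_t+\frac{\sqrt\mu\,\pi_t+s_t}{\sigma}=\frac{\pi_t+s_t}\sigma .$$
Since $\pi_0+s_0=1$, we get $2\pi_t\ge\pi_t+s_t\ge\sigma^{-t}$. ∎

Below, $H_0=0$ and $H_t=H(z_{t-1})$ for $t\ge1$.

In Algorithms 1 and 2 the coefficients do not depend on $n$, the quantizers do not increase norms, and $\|\nabla f(z)\|\le\|z\|+1$. All vectors in these algorithms are therefore bounded independently of $n$, $f$ and the randomness. So Lemma II.1 applies, and every $o(1)$ below is uniform over $\mathcal F_n$.

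### B. Proof of Theorem III.1

For fixed $f$, the points $z_t,v_t,y_t$ are not random. Let $u=y_{t+1}-\hat x_t$. By (12),
$$\begin{aligned}\mathbb E\big[\|\hat x_{t+1}-x^*\|^2\,\big|\,\hat x_t\big]&\le\|\hat x_t-x^*\|^2+2(1-a)\langle u,\hat x_t-x^*\rangle+(1-a)\|u\|^2+o(1)\\&=a\|\hat x_t-x^*\|^2+(1-a)\|y_{t+1}-x^*\|^2+o(1).\end{aligned}$$
This proves (18). Define
$$\Psi_t=\lambda_tH_t+S_t\|y_t-x^*\|^2+a^{T-t}\,\mathbb E\|\hat x_t-x^*\|^2 .$$
By (5),
$$S_t+\mu(\lambda_{t+1}-\lambda_t)=S_{t+1}+(1-a)a^{T-t-1}.$$
Adding (20) to $a^{T-t-1}$ times (18) therefore gives $\Psi_{t+1}\le\Psi_t+o(1)$.

Finally, $\Psi_0=V\|x^*\|^2\le V$. Since $H_T\ge0$ and $S_T\ge0$, we also have $\Psi_T\ge\mathbb E\|\hat x_T-x^*\|^2$. ∎

### C. Proof of Theorem III.2

**The weights.** The function $\Lambda$ is positively homogeneous. It is also concave, because $(\sqrt x+\sqrt y)^2=x+y+2\sqrt{xy}$ is concave. Hence it is superadditive.

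Let $\lambda_t,S_t$ be given by (5) at $V=V_T$. We claim that, for $t\le T$,
$$W_t\le a^{T-t},\qquad\bar\lambda_t\ge\lambda_t+2V_TA_t .$$
Both hold at $t=0$. If they hold at $t$, then
$$\bar S_t\ge S_t+2V_T(1+\mu A_t)>0.$$
For $t<T$, monotonicity and superadditivity give the second inequality at $t+1$, and $W_{t+1}\le W_t/a$ gives the first.

By Lemma B.2, $P_t\ge2V_T(1+\mu A_t)\ge\frac12V_T\sigma^{-2t}$. Unrolling (14) yields
$$\frac1{W_T}=1+(1-a)\sum_{t=1}^T\frac{a^{T-t}}{P_t}\le1+\frac{2G_T}{V_T}\le3.\tag{22}$$
The last step uses Theorem IV.2, whose proof does not depend on the present theorem.

**The potential.** Let
$$\bar\Psi_t=\bar\lambda_tH_t+\bar S_t\|y_t-x^*\|^2+W_t\|\hat x_t-x^*\|^2 .$$
If $0<W<P$ and $Pc=W\hat x+(P-W)y$, then
$$W\|\hat x-x^*\|^2+(P-W)\|y-x^*\|^2=P\|c-x^*\|^2+\frac{\|\hat x-c\|^2}{1/W-1/P}.\tag{23}$$
Fix $t$, and put $P=P_{t+1}$ and $c=\hat x_t+u_t$. Lines 2 and 4 of Algorithm 2 give
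$$Pc=W_t\hat x_t+(P-W_t)y'=W_{t+1}\hat x_{t+1}+\bar S_{t+1}y_{t+1}.$$
Since $\bar S_t+\mu(\bar\lambda_{t+1}-\bar\lambda_t)=P-W_t$, Lemma B.1 and (23) imply
$$\bar\Psi_t\ge\bar\lambda_{t+1}H_{t+1}+P\|c-x^*\|^2+\frac{\|u_t\|^2}{1/W_t-1/P}.$$
A second use of (23) gives
$$\bar\Psi_{t+1}=\bar\lambda_{t+1}H_{t+1}+P\|c-x^*\|^2+\frac{\|e_t\|^2}{1/W_{t+1}-1/P}.$$
By (14), the second denominator is $a$ times the first. By (11), $\|e_t\|^2\le a\|u_t\|^2+o(1)$. Hence $\bar\Psi_{t+1}\le\bar\Psi_t+o(1)$, and
$$W_T\|\hat x_T-x^*\|^2\le\bar\Psi_T\le3V_T+o(1).$$
Now apply (22). ∎

### D. Proof of Theorem III.3

**The trajectory.** Set $b_{-2}=0$. We show by induction that $z_t=x_t$ and $\hat m_{t-1}=m_{t-1}+b_{t-1}-b_{t-2}$. Both hold at $t=0$. If they hold at $t$, then $q_t=\nabla f(x_t)+e_t-e_{t-1}$. Substituting this into the server's updates gives
$$\hat m_t=m_t+b_t-b_{t-1},\qquad\hat x_{t+1}=x_{t+1}-\eta e_t-\zeta b_t.\tag{24}$$
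The second identity says that $z_{t+1}=x_{t+1}$.

**The quantization error.** Smoothness gives $\|\nabla f(x_t)\|\le C_t$. Induction with (17) then gives $|u_t(i)|\le r_{t,i}$ and $|e_t(i)|\le2^{-R_{t,i}}r_{t,i}$. In any $j$ consecutive iterations, each coordinate receives at least $jR-1$ bits. Unrolling (17),
$$\|e_t\|\le2\sqrt n\sum_{s=0}^tC_s\,2^{-R(t-s+1)}.$$
Thus $\limsup_t\|e_t\|^{1/t}\le\max\{\sigma_0,2^{-R}\}$. The general bound follows from (24) and $b_t=\sum_{s\le t}\gamma^{t-s}e_s$.

For a quantizer with covering efficiency $\rho_n$, use the scales $r_0=C_0$ and $r_{t+1}=C_{t+1}+\rho_n2^{-R}r_t$. The same induction then works in the Euclidean norm.

**Triple momentum.** It remains to check that (15) with the parameters (16) has $C_t=O(\sigma^t)$, since $\gamma<\sigma$. This is the result of [10], which we rederive in our parametrization.

Iterate $(z_t,v_{t+1},y_{t+1})=\mathsf{Step}_k(v_t,y_t)$ with $k=\sqrt\mu\,\sigma$, starting from $v_0=y_0=0$. Then $z_t=\beta v_t+(1-\beta)y_t$ and
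$$y_{t+1}-v_{t+1}=\sigma(y_t-z_t)-\frac\sigma{\sqrt\mu}\nabla f(z_t).$$
Since $y_t-z_t=\beta(y_t-v_t)$, induction gives $y_{t+1}-v_{t+1}=-\sigma m_t/\sqrt\mu$, where $m_t=\gamma m_{t-1}+\nabla f(z_t)$. Hence $z_{t+1}=z_t-\nabla f(z_t)-2\beta m_t$, so $z_t$ is the sequence $x_t$ of (15).

Lemma B.1 with $(\lambda,S,\lambda')=(\sigma^2,\mu\sigma^2,1)$ shows that, from $t=1$ on, the quantity $H_t+\mu\|y_t-x^*\|^2$ shrinks by a factor $\sigma^2$ at each step. Also $H_1\le\frac12$ and $\|y_1-x^*\|\le1+\sqrt\kappa$. So $\|y_t-x^*\|\le C\sigma^t$, with $C$ depending only on $\kappa$.

The map $z\mapsto z^+$ is $(1-\mu)$-Lipschitz, and $\beta(1-\mu)=\sigma^2$. Therefore
$$\|z_{t+1}-x^*\|\le\sigma^2\|z_t-x^*\|+C\sigma^{t+1}.$$
This gives $\|z_t-x^*\|=O(\sigma^t)$ uniformly over $\mathcal F_n$. ∎

## Appendix C. Converses

### A. A lower bound from any chain

A *chain* consists of an integer $\tau\le T$ and positive numbers $\delta_j,g_j$, $0\le j\le\tau$, such that $\sum_j\delta_j^2=1$, $\ \mu\delta_j\le g_j\le\delta_j$, $\ g_\tau=\mu\delta_\tau$, and
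$$\Delta_j:=(\delta_j-g_j)(g_j-\mu\delta_j)-g_{j+1}\delta_{j+1}\ge0\qquad(j<\tau).\tag{25}$$
Such sequences parametrize the hard functions of Drori and Taylor [12, Th. 4]. We modify those functions so that they withstand randomized queries of any length, and then account for the channel.

**Lemma C.1** (Chain bound). *For every chain,*
$$\liminf_{n\to\infty}E_{\rm r}(n,R,T)\ge\sum_{j=0}^\tau a^{T-j}\delta_j^2 .$$

*Proof.* We may assume that every $\Delta_j$ is positive. Otherwise, multiply $(\delta_j,g_j)$ by $\omega^j$ with $\omega<1$, renormalize, and let $\omega\uparrow1$ at the end.

**Step 1: the function.** Let $n>T$, and let $\xi_0,\dots,\xi_T$ be independent $\mathcal N(0,I/n)$ vectors. Let $w_0,\dots,w_T$ be their Gram–Schmidt orthonormalization. Put
$$x_j=\sum_{i<j}\delta_iw_i,\qquad x^*=x_{\tau+1},\qquad s_j(v)=\langle w_j,v\rangle,$$
so that $\|x^*\|=1$. For $j\le\tau$, define
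$$\phi_j(v)=c_j+\tfrac\mu2\|v-x_j\|^2-g_js_j(v),$$
where $c_0=0$ and $c_{j+1}=c_j-\frac\mu2\delta_j^2-g_j(g_j-\mu\delta_j)-\Delta_j$. Expanding the squares gives
$$\phi_{j+1}-\phi_j=(g_j-\mu\delta_j)(s_j-g_j)-g_{j+1}s_{j+1}-\Delta_j .\tag{26}$$
Let $\psi(v)=\|v\|^2-2$, and set
$$\Phi_t=\max\{\psi,\phi_0,\dots,\phi_{\min(t,\tau)}\},\qquad f_t(z)=\min_v\left\{\frac{\Phi_t(v)}{1-\mu}+\frac12\|v-z\|^2\right\}.\tag{27}$$
The hard function is $f=f_\tau$.

Each $f_t$ is a Moreau envelope. It is therefore $1$-smooth and has the same minimizer as $\Phi_t$. Its gradient is $z-v$, where $v$ attains the minimum in (27) [23, Ch. 12]. Since $\Phi_t$ is $\mu$-strongly convex, the conjugate of $f_t$ is smooth with constant $\frac{1-\mu}\mu+1=\frac1\mu$. Hence $f_t$ is $\mu$-strongly convex.

We have $s_j(x^*)=\delta_j$. By (25) and (26), all the $\phi_j$ take the same value at $x^*$, namely $\frac\mu2-g_0\delta_0\ge-1=\psi(x^*)$. Moreover, $\nabla\phi_\tau(x^*)=0$ because $g_\tau=\mu\delta_\tau$. Thus $\Phi_\tau\ge\phi_\tau\ge\phi_\tau(x^*)=\Phi_\tau(x^*)$. So $x^*$ minimizes $f$, and $f\in\mathcal F_n$.

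**Step 2: each query reveals one direction.** Fix an algorithm and its seed. We may assume that $\|\hat x_T\|\le1$, because projection onto the unit ball does not increase the error.

Consider an *auxiliary run* in which query $t$ is answered using $f_t$. In that run, $z_t$ depends only on $\xi_0,\dots,\xi_{t-1}$, and $M_t$ depends only on $\xi_0,\dots,\xi_t$. Given $\xi_0,\dots,\xi_{t-1}$, each $w_k$ with $k\ge t$ is uniform on the unit sphere of a subspace of dimension $n-t$. By Markov's inequality, the event
$$\mathcal G=\big\{|\langle w_k,z_t\rangle|\le n^{-1/4}\|z_t\|\ \text{ for all }t<\tau\text{ and }t\le k\le\tau\big\}$$
fails with probability at most $(T+1)^2\sqrt n/(n-T)$.

We show that, for large $n$, the auxiliary run agrees on $\mathcal G$ with the run on $f$. Fix $t<\tau$, and let $v$ attain the minimum defining $f_t(z_t)$. It suffices to prove that $\Phi_\tau(v)=\Phi_t(v)$. Indeed, since $\Phi_\tau\ge\Phi_t$ everywhere, $v$ then also attains the minimum defining $f(z_t)$, so the values and the gradients coincide.

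If $\|v\|\ge5$, then $c_k\le0$ gives $\phi_k(v)\le\frac12(\|v\|+1)^2+\|v\|\le\psi(v)$ for every $k$, as required.

Suppose that $\|v\|<5$. By the optimality condition in (27), there are nonnegative weights $\alpha,\alpha_0,\dots,\alpha_t$ with sum one such that
$$\big(1+(2-\mu)\alpha\big)v=(1-\mu)z_t+\sum_{j\le t}\alpha_j(\mu x_j+g_jw_j).\tag{28}$$
The coefficient of $v$ lies in $[1,3]$, and the last sum has norm at most 2. Hence $(1-\mu)\|z_t\|\le17$. Taking inner products in (28) shows that, on $\mathcal G$,
$$s_t(v)\le g_t+17n^{-1/4},\qquad|s_k(v)|\le17n^{-1/4}\quad(t<k\le\tau).$$
Now sum (26) from $t$ to $k-1$ and drop nonpositive constants. This gives
$$\begin{aligned}\phi_k(v)-\phi_t(v)&\le(g_t-\mu\delta_t)\big(s_t(v)-g_t\big)-\mu\sum_{t<j<k}\delta_js_j(v)-g_ks_k(v)-\Delta_t\\&\le17(T+1)n^{-1/4}-\Delta_t .\end{aligned}$$
The right side is negative for large $n$, so the two runs agree.

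**Step 3: the channel.** We work in the auxiliary run. Set $\delta_j=0$ for $j>\tau$, and write
$$X_t=\sum_{j\le t}\delta_j\xi_j,\qquad M^t=(M_0,\dots,M_{t-1}).$$
With $h$ denoting differential entropy in nats, let
$$N(X\mid M)=\frac n{2\pi e}\,e^{2h(X\mid M)/n},$$
so that $N(\xi_j)=1$. We use three facts.

1. A message with at most $2^{nR}$ values lowers conditional entropy by at most $nR\ln2$. Hence $N(X_t\mid M^{t+1})\ge aN(X_t\mid M^t)$.

2. The vector $\xi_{t+1}$ is independent of $(X_t,M^{t+1})$. The entropy power inequality [24] states that $N(X+Y)\ge N(X)+N(Y)$ for independent $X$ and $Y$. Apply it for each value of $M^{t+1}$, and average using the convexity of $s\mapsto\ln(e^s+\delta_{t+1}^2)$. This gives $N(X_{t+1}\mid M^{t+1})\ge N(X_t\mid M^{t+1})+\delta_{t+1}^2$.

3. Gaussians maximize entropy under a second moment constraint, so $\mathbb E\|X_T-\hat x_T\|^2\ge N(X_T\mid M^T)$.

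Starting from $N(X_0)=\delta_0^2$, these facts yield
$$\mathbb E\|X_T-\hat x_T\|^2\ge\sum_ja^{T-j}\delta_j^2 .$$

The projection of $\xi_j$ on the span of the earlier vectors has mean square $j/n$. Its remaining component is $w_j\sqrt{\chi^2_{n-j}/n}$. Thus $\mathbb E\|\xi_j-w_j\|^2\to0$, and so $\mathbb E\|X_T-x^*\|^2\to0$.

Replacing the auxiliary run by the run on $f$ changes $\mathbb E\|\hat x_T-x^*\|^2$ by at most $4\,\mathbb P(\mathcal G^c)\to0$. All these error terms are uniform over algorithms and seeds. Averaging over the seed completes the proof. ∎

### B. Proof of Theorem IV.1

Run (5) at $V=V_T$, and let $\tau$ be the first index with $S_\tau=0$. For $t<\tau$ put
$$k_t=\sqrt{S_t/\lambda_{t+1}},\qquad\theta_t=\mu+k_t\in(\mu,1),$$
and put $\theta_\tau=\mu$. Define positive numbers $\delta_t$ by
$$\theta_{t+1}\delta_{t+1}^2=(1-\theta_t)(\theta_t-\mu)\,\delta_t^2,\qquad\sum_{t\le\tau}\delta_t^2=1 .$$
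With $g_t=\theta_t\delta_t$, this is a chain in which every $\Delta_t$ is zero.

For $t<\tau$, the identities (19) give
$$\begin{aligned}\lambda_{t+1}(1-\theta_t)(\theta_t-\mu)-\lambda_t\theta_t&=\lambda_{t+1}k_t\big[(1-\mu-k_t)-(1-\mu-2k_t)\big]-\mu\lambda_t\\&=S_t-\mu\lambda_t\\&=V_T-a^{T-t}.\end{aligned}$$
Multiplying by $\delta_t^2$,
$$(V_T-a^{T-t})\,\delta_t^2=\lambda_{t+1}\theta_{t+1}\delta_{t+1}^2-\lambda_t\theta_t\delta_t^2\qquad(t<\tau).$$
Since $S_\tau=0$, we also have $(V_T-a^{T-\tau})\delta_\tau^2=-\lambda_\tau\theta_\tau\delta_\tau^2$.

These terms telescope, and $\lambda_0=0$. Therefore
$$\sum_{t\le\tau}a^{T-t}\delta_t^2=V_T,$$
and Lemma C.1 proves the theorem. ∎

### C. Proof of Theorem IV.2

**Lower bound.** We truncate the geometric sequence of [12, Cor. 3]. Take $\tau=T$ and
$$\delta_t^2=(1-\sigma^2)\sigma^{2t},\quad g_t=\sqrt\mu\,\delta_t\quad(t<T),\qquad\delta_T=\sigma^T,\quad g_T=\mu\delta_T .$$
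Then $\sum_t\delta_t^2=1$ and $\Delta_t=0$ for $t<T-1$. Since $1-\sigma^2=\sqrt\mu\,(1+\sigma)$,
$$\Delta_{T-1}=\big(\sqrt\mu\,(1-\sigma^2)-\mu\big)\sigma^{2T}\ge0 .$$
So this is a chain. Its tail sums are $\sum_{j\ge t}\delta_j^2=\sigma^{2t}$, and summation by parts gives $\sum_ta^{T-t}\delta_t^2=G_T$. Lemma C.1 and Theorem III.1 now imply $G_T\le V_T$.

**Upper bound.** Run Algorithm 1 with $(\lambda_t,S_t)$ replaced by $(A_t,1+\mu A_t)$. Lemmas B.1 and B.2 give
$$\|y_t-x^*\|^2\le\frac1{1+\mu A_t}\le4\sigma^{2t}.$$
Unrolling (18) and applying Theorem IV.1, we obtain
$$V_T\le a^T+4(1-a)\sum_{t=1}^Ta^{T-t}\sigma^{2t}\le4G_T .\qquad∎$$
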